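# Explore-then-Commit Is Minimax Optimal for Bandits with Slow Latent Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax regret of the latent-dynamics bandit of Choi et al. (2025) when the state forgets slowly. Let $\tau$ be the memory of the dynamics, which is also the scale of a single reward. For fixed $\tau$, explore-then-commit has regret $\tilde O(T^{2/3})$, and optimism improves this to $\tilde O(\sqrt T)$. We show that no such improvement is possible once the memory reaches $T^{2/3}$. For every state dimension $n\ge3$, action dimension $p\ge2$ and memory $T^{2/3}\le\tau\le T$, the minimax regret is
$$\tau\,T^{2/3}\left(\tau/T^{2/3}\right)^{\frac{4n-4}{4n-1}}$$
up to one factor of $\log T$. Without a stability margin this equals $T^{2-1/(4n-1)}$. The lower bound uses systems in which a constant plan and an oscillating plan are almost tied but need different opening actions. The upper bound is attained by an explore-then-commit algorithm that records the system's output and replays it as input. Rademacher exploration is worse by a power of $T$ throughout this range.

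## 1 Introduction

In recommendation and advertising, the effect of a decision may last for much of the time available for learning. Choi, Sattar, Jedra, Fazel and Dean (2025) model lasting effects by
$$r_t=u_t^\top Cx_t+z_t,\qquad x_{t+1}=Ax_t+Bu_t+w_t. \tag{1}$$
The learner chooses $u_t\in[-1,1]^p$ and sees only the reward $r_t$. The state $x_t\in\mathbb R^n$ and the three matrices are hidden.

Choi et al. prove that explore-then-commit (ETC) with Rademacher exploration has regret $\tilde O(T^{2/3})$ against the best open-loop sequence. Hwang et al. (2026) lower the rate to $\tilde O(\sqrt T)$ by optimism. Both rates hide powers of the memory $\tau$. We ask how far these guarantees can be improved when the memory is counted.

With a long memory, early actions are investments, and they must be made before the learner knows which long-run plan is best. The impulse responses of two $n$-state systems can differ substantially at lag $\tau$, yet by only $(k/\tau)^{2n-1}$ at a small lag $k$. These extreme pairs turn out not to be the hardest. They have essentially one input direction, and the objective is even in $u$, so the right opening action is known. The hardest pairs differ by $(k/\tau)^{2n-2}$, and they determine the exponent.

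**Contributions:**

- **Lower bound:** We bound the regret of every policy from below, jointly in the horizon, the memory and the state dimension (Theorem 1).
- **Rademacher exploration:** Every ETC algorithm that explores with Rademacher actions has worst-case regret $\gtrsim\tau^{4/3}T^{2/3}$ (Theorem 2).
- **Algorithm:** An ETC algorithm with adaptive exploration matches Theorem 1 up to $\log T$, for arbitrary spectra and sub-Gaussian noise (Theorem 6).
- **Estimation:** We estimate the transfer function at frequency resolution $1/L$ from $O(L\log T)$ bilinear rewards, without waiting for the system to mix (Theorem 7).

**Organization:** §2 fixes the setting and §3 gives the lower bounds. The algorithm, the estimator and the regret analysis are in §4–§6. Related work is in §7, and §8 concludes. The remaining proofs are in the appendix.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, $e_i$ is a coordinate vector, and $*$ is causal convolution. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $n$ and $p$, and $T$ exceeds such a constant. We put $m=2n$ and $\operatorname{sign}(0)=1$.

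## 2 Problem Formulation

Rounds are $t=0,\dots,T$, and $x_0=0$. The learner knows $n,p,T$ and the number $\rho$ below.

**Assumption 1.** (a) $\|A\|\le\rho<1$ and $\|B\|,\|C\|\le1$. (b) The sequences $w_t$ and $z_t$ are independent, i.i.d., centered and sub-Gaussian, with variance proxies at most $I$ and $1$.

### 2.1 Objective and Regret

Write $\theta=(A,B,C)$ and $G_k=CA^kB$. The mean reward of a fixed action sequence and the regret of a policy $\pi$ are
$$J_\theta(u)=\sum_{0\le s<t\le T}u_t^\top G_{t-s-1}u_s,\qquad R_T(\pi)=\max_uJ_\theta(u)-\mathbb E\sum_{t=0}^Tr_t .$$
Define
$$\tau=\min\Big\{T,\frac1{1-\rho}\Big\},\qquad L=\Big\lfloor\tau\,(T^2/\tau^3)^{\frac1{4n-1}}\Big\rfloor .$$
**We assume $\tau\ge T^{2/3}$ throughout.** The rate in the abstract is then of order $\tau L$, and
$$T^{2/3}\lesssim L\le\min\{\tau,T^{1-\frac1{4n-1}}\},\qquad T\sqrt\tau\lesssim\tau L\asymp T\sqrt L\,(\tau/L)^{m-1}. \tag{2}$$

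Adaptive actions may be correlated with the process noise. If its variance proxy is at most $\varsigma^2I$, the noise part of $x_t$ has mean norm $O(\varsigma\sqrt\tau)$. Hence every policy satisfies
$$\Big|\mathbb E\sum_tr_t-\mathbb EJ_\theta(u)\Big|\lesssim\varsigma T\sqrt\tau. \tag{3}$$

### 2.2 Transfer Functions and Candidate Models

Let $G(z)=\sum_kG_kz^{-k-1}$ and $\|G\|_h=\sup_{|z|\ge1+1/h}\|G(z)\|$. Conjugating the block Toeplitz matrix of $G-G'$ by $\operatorname{diag}((1+1/T)^t)$ gives
$$|J_\theta(u)-J_{\theta'}(u)|\le e\,p\,(T+1)\,\|G-G'\|_T. \tag{4}$$

Let $\mathcal M$ be a $T^{-10}$-net of the triples in Assumption 1(a), of size $T^{O(1)}$, whose members have $\|A\|<\rho$. Let $\theta^\circ\in\mathcal M$ be nearest to the truth. When all $\|w_t\|\le T$, the same actions and noise produce rewards within $T^{-5}$ of each other under $\theta^\circ$ and under the truth.

For a sequence $G$, put $|G|_\rho=\sup_k\rho^{-k}\|G_k\|$. The *input direction* $b_\theta$ of a model in $\mathcal M$ is a top right singular vector of a $G_k$ that attains this supremum.

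## 3 Main Result: Lower Bounds

**Theorem 1.** Let $n\ge3$ and $p\ge2$. For every policy $\pi$ there is a system satisfying Assumption 1, with Gaussian noise, on which $R_T(\pi)\gtrsim\tau L$.

At $\tau=T^{2/3}$ the bound is $\tau T^{2/3}=\tau^2$. At $\tau=T$ it is $T^{2-1/(4n-1)}$. This limits any guarantee that holds for all $\rho$ and $T$:

- A bound $\tilde O(\tau^a\sqrt T)$ needs $a\ge\frac32-\frac1{4n-1}$.
- A bound $\tilde O(\tau\sqrt T+\tau^a)$ needs $a\ge2$. This is the order of the horizon-free term in Proposition 5 of Choi et al.

**Theorem 2.** Let $n\ge3$ and $p\ge2$. Suppose that $\pi$ plays i.i.d. Rademacher actions for a predetermined number of rounds, and then an open-loop sequence computed from the data in any way. Then $R_T(\pi)\gtrsim\tau^{4/3}T^{2/3}$ on some system satisfying Assumption 1.

At $\tau=T$, such a policy loses a constant fraction of the available reward.

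### 3.1 A Tie Between Two Plans

We first work in continuous time. Let $\beta=4/\pi^2$, let $\Omega$ be large, and let $|\alpha-\beta|\le\Omega^{-1/2}$. Define
$$g(s)=e^{-s}(\alpha+\cos\Omega s)+\Omega^{-2}\sum_{j=2}^{n-2}e^{-js}. \tag{5}$$
For any kernel $k$, put $k^\sharp=\Omega^{-2}(k+k'/\Omega)$. For a measurable control $u:[0,\Theta]\to[-1,1]^2$, set
$$I_k(u)=\int_0^\Theta u_1\,(k*u_1+k^\sharp*u_2)\,ds .$$

The Laplace transform of $g$ is a reduced fraction $P/q$, where $q$ is monic with $n$ simple roots. Choose real polynomials $\tilde P,\tilde q$ of degree below $n$ with $P\tilde q-\tilde Pq=\Omega^4((n-2)!)^2$. Let $g_\delta$ have transform $(P-\delta\tilde P)/(q-\delta\tilde q)$. Then $g_\delta$ also has order $n$, and $g_\delta-g$ has transform
$$\frac{\delta\,\Omega^4((n-2)!)^2}{q\,(q-\delta\tilde q)}. \tag{6}$$
Write $\Delta^\pm(u)=\sup I_{g_{\pm\delta}}-I_{g_{\pm\delta}}(u)$.

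**Proposition 3.** There are $\Omega\ge4$ and $c>0$, depending only on $n$, with the following property. Let $\Theta_0\ge\Omega$, $0<\delta\le c$ and $\lambda=\delta\Theta_0$. One can choose $\alpha$ and $\Theta\in[\Theta_0,\Theta_0+1]$ so that every control satisfies:

(a) $\Delta^+(u)+\Delta^-(u)\ge\lambda/2$;

(b) if $\lambda\le c$, then $\Delta^\pm(u)\ge c\int_0^\lambda(1\mp u_1u_2)\,ds-O(\lambda^2)$.

By (b), one system wants the two coordinates to agree at the start, and the other wants them to disagree.

### 3.2 The Hard Systems

Fix this $\Omega$ and take $\Theta_0=\Omega(T+1)/\tau$. One unit of continuous time corresponds to $\nu=(T+1)/\Theta\asymp\tau$ rounds.

For small $\delta$ the poles remain simple and separated. So $g_\delta(s)=\mathbf c^\top e^{sF}\mathbf b$ with $\mathbf b,\mathbf c,F$ bounded, where $F$ is real and normal and its eigenvalues have real part at most $-3/4$. For a small constant $\kappa$ and a noise level $\varsigma\in(0,1]$, define the system $\theta_\delta$ by
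$$A=e^{F/\nu},\quad B=\kappa\big[\mathbf b,\ \Omega^{-2}(\mathbf b+F\mathbf b/\Omega),\ 0,\dots,0\big],\quad C=\kappa e_1\mathbf c^\top,\quad w_t=\varsigma\omega_tBe_1 .$$
Here $\omega_t$ and $z_t$ are standard Gaussian. Assumption 1 holds because $\|A\|\le1-1/(4\nu)\le1-1/\tau\le\rho$.

Let $\mathbb P_\delta$ be the joint law, under $\theta_\delta$, of the learner's random seed and the first $H$ rounds.

**Proposition 4.** (a) For every policy and $1\le H\le\nu$,
$$\mathrm{KL}(\mathbb P_{\pm\delta}\|\mathbb P_0)\lesssim\varsigma^{-2}\delta^2H(H/\nu)^{4n-4}.$$
(b) For Rademacher actions and every $H$, the same divergence is $\lesssim\varsigma^{-2}\delta^2H/\nu$.

Both propositions and both theorems are proved in Appendix A.

## 4 Main Result: Explore-then-Commit

An experiment of length about $h$ controls $\|G-G'\|_h$, whereas planning needs $\|G-G'\|_T$. Their ratio can be of order $(\tau/h)^m$. Matching Theorem 1 requires $(\tau/h)^{m-1}$. The next result shows that pairs exceeding this ratio have a rigid form.

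**Proposition 5.** Let $\theta,\theta'\in\mathcal M$, $D=G-G'$ and $1\le h\le\tau$. Suppose that
$$\|D\|_T\ge K(\tau/h)^{m-1}\|D\|_h>0,$$
where $K$ exceeds a sufficiently large constant. Then $Kh\lesssim\tau$, and for some $\sigma\in\{\pm1\}$:

1. all eigenvalues of $A$ and $A'$ are within $O(1/(Kh))$ of $\sigma$;
2. $\|G_{k+1}-\sigma G_k\|\lesssim\rho^k/(Kh)$ and $\|G_k(I-b_\theta b_\theta^\top)\|\lesssim\rho^k/K$ for all $k$;
3. $\min_\pm\|b_\theta\pm b_{\theta'}\|\lesssim1/K$.

The proof is in Appendix C. For such a system, $\sigma^t\operatorname{sign}(b_\theta)$ is a nearly optimal opening, so the learner can afford to play it and keep watching.

### 4.1 Exploration and Commit Phases

Fix vertices $v_1,\dots,v_p$ of the cube that form a basis. For large constants $c_0,c_1,K_0$, put
$$\epsilon=c_1\sqrt L\log T,\qquad\Gamma=K_0\epsilon(\tau/L)^{m-1},\qquad L_j=2^jL,\qquad K_j=2^{3j/2}K_0 .$$

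**Algorithm 1.**

*I. Exploration phase.* Run the experiment of §5 to obtain $\mathcal C_0\subseteq\mathcal M$. For $j=0,1,\dots$, as long as $\mathcal C_j$ contains a pair with $\|G-G'\|_T>2\Gamma$, run stage $j$:

1. Take $\sigma$ from Proposition 5. Take $b_j=\pm b_\theta$ for any $\theta\in\mathcal C_j$, with $b_j^\top b_0\ge0$. Put $h=2L_j$.
2. For each $i=1,\dots,p$, play a segment of $(2m+1)h$ rounds. The default action in round $t$ is $\sigma^t\operatorname{sign}(b_j)$. There are two exceptions, the second taking priority.
   - *Pulse:* reverse coordinate $i$ for $L$ rounds, starting at offset $mh$.
   - *Probes:* play $v_1,\dots,v_p$ starting at each offset $0,h,\dots,2mh$.
3. Let $\mathcal C_{j+1}$ consist of the models in $\mathcal C_j$ that satisfy, in every round so far,
$$\Big|r_t-u_t^\top\sum_{s<t}G_{t-s-1}u_s\Big|\le c_0\sqrt{(t+1)\log T}.$$

*II. Commit phase.* Pick any $\hat\theta$ in the last set. Play the continuation that maximizes $J_{\hat\theta}$ given the actions already taken. If the set is empty, play arbitrarily.

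Since $J_{\hat\theta}$ is affine in each coordinate, all actions can be taken to be vertices.

### 4.2 Regret Guarantee

**Theorem 6.** Let $n\ge2$ and $p\ge1$. Under Assumption 1, Algorithm 1 has $R_T(\pi)\lesssim\tau L\log T$.

The proof is in §6.

## 5 Main Result: Parameter Estimation

Process noise is amplified at the resonant frequencies of the system. A recording of the output has its energy at those same frequencies. Replaying it therefore puts input power where it is needed, although the frequencies are unknown.

An *episode* of type $(i,j,\ell)$, with $1\le i,j\le p$ and $0\le\ell<m$, has an input $a\in\{\pm1\}^L$. It consists of $L$ blocks of $m+1$ rounds. Block $k$ begins with the action $a_kv_j$, and its other rounds play $v_i$ times fresh uniform signs. The output $y_k$ is the reward at offset $\ell+1$ of the block, multiplied by the sign used there.

Let $M\asymp\log T$ and $\Lambda\asymp\sqrt L\log T$, with large constants chosen in that order. The experiment has two steps.

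1. *Record.* Run $M$ episodes of each type with uniformly random inputs.
2. *Replay.* For each recording $y$, run one episode of the same type. Its inputs are independent signs whose means are $y_k/\Lambda$, clipped to $[-\frac12,\frac12]$.

This takes $H_0\asymp L\log T$ rounds. Every pair of models with $\|G-G'\|_L>\epsilon$ then plays a match on the replay data, as defined in Appendix B. The set $\mathcal C_0$ consists of the models that win all their matches.

**Theorem 7.** If $c_1$ is large enough, then $\theta^\circ\in\mathcal C_0$ with probability $1-O(T^{-2})$. Any two members of $\mathcal C_0$ satisfy $\|G-G'\|_L\le\epsilon$.

## 6 Regret Analysis

We now prove Theorem 6. The following invariant is proved in Appendix C.

**Proposition 8.** Any two members of $\mathcal C_j$ satisfy $\|G-G'\|_{L_j}\le2^{3j/2}\epsilon$. If stage $j$ is run, the conclusions of Proposition 5 hold for all pairs in $\mathcal C_j$, with $h=L_j$, $K=K_j$ and a common $\sigma$.

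In particular, stage $j$ is run only if $L_j\lesssim\tau/K_j$. So there are $O(\log T)$ stages, and exploration ends at a time $H<T$.

By Theorem 7 and sub-Gaussian tail bounds, $\theta^\circ$ lies in every $\mathcal C_j$ with probability $1-O(T^{-2})$. By (2) and (3), it suffices to bound $J(u^\star)-J(u)$ on this event. Here $J=J_{\theta^\circ}$, $u^\star$ maximizes $J$, and $u$ is the sequence played.

Let $\tilde u$ equal $u$ before time $H$ and $u^\star$ afterwards. Split the loss into
$$R_{1,T}=J(u^\star)-J(\tilde u),\qquad R_{2,T}=J(\tilde u)-J(u).$$

### 6.1 Upper Bounding $R_{1,T}$

For $s<H$, put $\phi_s=\sum_{t\ge H}(G^\circ_{t-s-1})^\top u_t^\star$, so that $\|\phi_s\|\lesssim\tau$. Then
$$R_{1,T}\le\sum_{s<H}\phi_s^\top(u_s^\star-u_s)+O(H\min\{H,\tau\}).$$
If no stage is run, this is $O(\tau L\log T)$. Otherwise let $k$ be the last stage. Then $H-H_0\lesssim L_k$ and $L_k^2\lesssim\tau L_k/K_k\lesssim\tau L$, so the last term is $O(\tau L\log T)$.

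By Proposition 5(2) at stage $k$, there is a scalar $\varphi=O(\tau)$ with
$$\phi_s=\sigma^s\varphi\,b_{\theta^\circ}+O(\tau/K_k)\qquad(H_0\le s<H).$$
By Proposition 5(3), we may choose the sign of $b_{\theta^\circ}$ so that $\|b_j-b_{\theta^\circ}\|\lesssim1/K_j$ for all $j\le k$. Since $J$ is even, we may choose the sign of $u^\star$ so that $\varphi\ge0$.

A default round of stage $j$ then contributes at most
$$\varphi\big(\|b_{\theta^\circ}\|_1-b_{\theta^\circ}^\top\operatorname{sign}(b_j)\big)+O(\tau/K_k)\lesssim\tau/K_j .$$
These rounds contribute $O(\sum_j\tau L_j/K_j)=O(\tau L)$ in total. The initial experiment, the pulses and the probes take $O(L\log T)$ rounds, each contributing $O(\tau)$. Thus $R_{1,T}\lesssim\tau L\log T$.

### 6.2 Upper Bounding $R_{2,T}$

We have $J_{\hat\theta}(u)\ge J_{\hat\theta}(\tilde u)$ and $\|\hat G-G^\circ\|_T\le2\Gamma$. By (4) and (2), $R_{2,T}\lesssim T\Gamma\lesssim\tau L\log T$. Adding the two bounds proves Theorem 6. ∎

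## 7 Related Work

The closest works are Choi et al. (2025) and Hwang et al. (2026). Their regret theorems are upper bounds aimed at a fixed stability margin. Khosravi et al. (2023) study a scalar deterministic state and give upper bounds for several ranges of its evolution rate. In dynamical linear bandits (Mussi et al., 2023) the reward is linear and a constant action is optimal in the long run, so the competition used in §3 does not arise. Liu and Jia (2026) prove a lower bound with an additive memory term for linear bandits with finite memory. In our bounds, the exponents of $\tau$ and $T$ themselves depend on the state dimension.

Sattar et al. (2025) introduced identification from bilinear observations. Wagenmaker and Jamieson (2020) showed the value of designed inputs when the state is observed. Feeding a recorded output back as input is the basis of the gain estimator of Wahlberg et al. (2010). Filtering out slow modes with a polynomial appears in Simchowitz et al. (2019), and tournaments over a net go back to Le Cam and Birgé (1983).

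Three other ingredients adapt classical ideas. Equation (6) is moment matching, as in lower bounds for mixtures (Wu and Yang, 2020). Lemma 1 uses cut-and-paste arguments familiar from one-dimensional ground states (Aubry and Le Daeron, 1983). Proposition 5 describes the near-extremal cases of a Turán-type extrapolation inequality (see Nazarov, 1993).

## 8 Conclusion

When the memory is at least $T^{2/3}$, the dynamics force an early commitment, and ETC with adaptive exploration is minimax optimal up to $\log T$. We have not determined the rate for shorter memories, for $n\le2$, or for $p=1$. Algorithm 1 searches a net and plans exactly, so finding a practical version also remains open.

## References

- Aubry, S. and Le Daeron, P. Y. (1983). The discrete Frenkel–Kontorova model and its extensions. *Physica D* 8.
- Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65.
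- Choi, S., Sattar, Y., Jedra, Y., Fazel, M. and Dean, S. (2025). Explore-then-commit for nonstationary linear bandits with latent dynamics. arXiv:2510.16208.
- Hwang, T., Choi, H., Ann, H. and Oh, M. (2026). Block optimism for nonstationary bandits with latent linear dynamics. arXiv:2610.00911.
- Kallman, R. and Rota, G.-C. (1970). On the inequality $\|f'\|^2\le4\|f\|\|f''\|$. *Inequalities II*.
- Khosravi, K., Paes Leme, R., Podimata, C. and Tsorvantzis, A. (2023). Preferences evolve and so should your bandits. arXiv:2307.11655.
- Liu, J. and Jia, H. (2026). Bellman-centric learning: near-optimal regret for linear bandits with memory. arXiv:2610.05659.
- Mussi, M., Metelli, A. M. and Restelli, M. (2023). Dynamical linear bandits. *ICML*.
- Nazarov, F. (1993). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz* 5.
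- Sattar, Y., Jedra, Y. and Dean, S. (2025). Learning linear dynamics from bilinear observations. *ACC*.
- Simchowitz, M., Boczar, R. and Recht, B. (2019). Learning linear dynamical systems with semi-parametric least squares. *COLT*.
- Wagenmaker, A. and Jamieson, K. (2020). Active learning for identification of linear dynamical systems. *COLT*.
- Wahlberg, B., Barenthin Syberg, M. and Hjalmarsson, H. (2010). Non-parametric methods for $L_2$-gain estimation using iterative experiments. *Automatica* 46.
- Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.

# Appendix

## A Lower Bounds

Until $\Omega$ is fixed at the end of §A.2, implied constants do not depend on it. The symbol $o(1)$ refers to $\Omega\to\infty$, uniformly in $\alpha$, in $\Theta\ge\Omega$ and in the control.

### A.1 Near-Optimal Controls Follow One Plan

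Let $V(\Theta)=\sup I_g$. Call a control *near-optimal* if $I_g(u)\ge V(\Theta)-\Omega^{-2}$.

Reverse time by setting $v(s)=u_1(\Theta-s)$ and $v_2(s)=u_2(\Theta-s)$. Then
$$I_g=\int_0^\Theta v\,(g*v)+v_2\,(g^\sharp*v)\,ds .$$
Define $X=(a,b)\in\mathbb R\times\mathbb C$ and $W$ by
$$a'=-a+v,\qquad b'=(i\Omega-1)b+v,\qquad X(0)=0,\qquad W=\alpha a^2+|b|^2 .$$
Since $W'/2=-W+v(\alpha a+\operatorname{Re}b)$, the function $W$ is $O(1)$-Lipschitz and
$$I_g=\tfrac12W(\Theta)+\int_0^\Theta f,\qquad f=W+v\,(\tilde g*v)+v_2\,(g^\sharp*v).$$
Here $\tilde g$ is the last term of (5). Both $\tilde g$ and $g^\sharp$ are $O(\Omega^{-2}e^{-s})$. We use two facts.

**(F1) Reachable states.** Over one period, the average of $(v,ve^{i\Omega s})$ lies in the convex set
$$\mathcal K=\{(a,b):|a|\le1,\ |b|\le\tfrac2\pi\cos(\pi a/2)\}.$$
Indeed, for a given mean, the first harmonic is largest when $v=1$ on an arc and $v=-1$ elsewhere. Splitting the integral for $X(s)$ into periods gives $X(s)\in(1-e^{-s})\mathcal K+O(1/\Omega)$.

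On $\mathcal K$ we have $\beta a^2+|b|^2\le\beta$, because $|\sin(\pi a/2)|\ge|a|$. Equality holds exactly on two *wells*: the pair $\{(\pm1,0)\}$ and the circle $\{a=0,\ |b|=2/\pi\}$. Therefore
$$f(s)\le\beta(1-e^{-s})^2+O(\Omega^{-1/2}), \tag{7}$$
and $W\ge\beta-o(1)$ forces $X$ to be within $o(1)$ of a well.

For $v=\pm1$ and for $v=\operatorname{sign}\cos(\Omega s+\varphi)$, the state is within $O(1/\Omega)$ of $(1-e^{-s})(\pm1,0)$ and of $(1-e^{-s})(0,\frac2\pi e^{i(\Omega s+\varphi)})$, respectively. These controls attain (7) up to its error term.

**(F2) Forgetting.** Suppose the same piece of control is run after two histories whose states differ by $\varepsilon$. After time $t$ the states differ by $\varepsilon e^{-t}$. The integrals of $f$ over the piece differ by $O(\varepsilon+\Omega^{-2})$.

**Lemma 1.** Put $\ell=\Omega^{1/4}$. For a near-optimal control, $X$ stays within $o(1)$ of a single well on $[\ell,\Theta]$.

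*Proof.* Let $\gamma=\limsup_{\Theta\to\infty}V(\Theta)/\Theta$. By (F1), $\gamma=\beta+O(\Omega^{-1/2})$. So $\int(f-\gamma)\le o(1)$ over any interval of length $O(\ell)$. Call a time *good* if $W\ge\beta-\Omega^{-1/8}$ there. Each good time belongs to one well.

*Step 1: if $I_g(u)\ge V(\Theta)-1$, every interval of length $\ell$ contains a good time.* Otherwise replace $v$ by $1$ on that interval. By (F1) and (F2), this gains at least $\Omega^{1/8}-O(1)>1$.

*Step 2: for such a control, $\int(f-\gamma)\le o(1)$ over every interval.* First let $s$ and $s'\ge s+1$ be good times of the same well. Repeat the piece $[s,s']$ forever. Between copies, realign the state by negating the next copy, or by pausing for at most $2\pi/\Omega$ to rotate $b$.

The mismatch at the start of successive copies obeys $\varepsilon_{k+1}\le\varepsilon_k/e+o(1)$. By (F2), late copies earn $\int_s^{s'}f-o(1)$ each. The definition of $\gamma$ then gives $\int_s^{s'}(f-\gamma)\le o(1)$.

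For a general interval, trim it to its first and last good times. Cut it at the last good time of the first well, and at the next good time if there is one. By Step 1, this leaves at most two pieces of the kind just treated and boundedly many pieces of length at most $\ell$.

*Step 3: $V(\Theta)\ge\gamma\Theta-\beta-o(1)$.* Take near-optimal controls on longer and longer horizons along which the limsup is attained. By averaging, one of them contains a window of length $\Theta-\ell$ with $\int(f-\gamma)\ge-o(1)$. This inequality survives trimming the window to its first and last good times.

Fill the horizon $\Theta$ by prepending a constant or a square wave that leads from $0$ to within $o(1)$ of the window's initial state. The prefix has length in $[\ell,3\ell]$. It contributes $-\frac32\beta+o(1)$ to $\int(f-\gamma)$, since $\int_0^\infty((1-e^{-s})^2-1)\,ds=-\frac32$. The terminal term is $\frac12\beta+o(1)$, which proves the claim.

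*Step 4.* Let $u$ be near-optimal, and let $U\subseteq[\ell,\Theta]$ be a unit interval. Apply (7) on $[0,\ell]$ and Step 2 on the rest of the complement of $U$:
$$I_g(u)\le\gamma\Theta-\beta+\int_U(f-\gamma)+o(1).$$
By Step 3, $\int_U(W-\beta)\ge-o(1)$. Since $W\le\beta+o(1)$ and $W$ is Lipschitz, $W\ge\beta-o(1)$ on $U$. So $X$ is near a well throughout $[\ell,\Theta]$, and by continuity it is always the same well. ∎

### A.2 Proof of Proposition 3

Call a control *steady* if $\Theta^{-1}\int_0^\Theta a^2\ge\frac12$, and *oscillating* otherwise. For near-optimal controls, these classes correspond to the two wells. Let $V_+(\Theta)$ and $V_-(\Theta)$ be the suprema of $I_g$ over the steady and oscillating classes.

**Creating the tie.** By (F1), $f\le\beta+(\alpha-\beta)a^2+O(1/\Omega)$. A constant earns $\alpha-O(1/\Omega)$ per unit time, and a square wave earns $\beta-O(1/\Omega)$. Hence
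$$\sup_{\Theta\in[\Theta_0,\Theta_0+1]}\big(V_-(\Theta)-V_+(\Theta)\big)$$
is positive at $\alpha=\beta-\Omega^{-1/2}$ and negative at $\alpha=\beta+\Omega^{-1/2}$. It is continuous in $\alpha$, because the classes do not depend on $\alpha$.

Choose $\alpha$ where it vanishes. Then $V=V_+$ on the whole interval. Choose $\Theta$ in the interval, a steady $u^+$ and an oscillating $u^-$ with
$$I_g(u^\pm)\ge V(\Theta)-\delta^2. \tag{8}$$

**The opening action.** For a near-optimal $u$, define
$$\phi_1=\int_0^\Theta g\,u_1,\qquad\phi_2=\int_0^\Theta g^\sharp u_1 .$$
These are the marginal values of the two coordinates at the start of the original time axis. With $(a,b)=X(\Theta)$,
$$\phi_1=\alpha a+\operatorname{Re}b+o(1),\qquad\Omega^2\phi_2=\alpha a+\operatorname{Re}b-\operatorname{Im}b+o(1). \tag{9}$$
If $u$ is steady, both expressions equal $\beta+o(1)$ or both equal $-\beta+o(1)$.

If $u$ is oscillating, then $a=o(1)$ and $b=\frac2\pi e^{i\varphi}+o(1)$ for some $\varphi$, which we now determine. For any control, put $\psi(t)=\alpha a+\operatorname{Re}(e^{i\Omega t}b)$. For $|t|\le\pi/\Omega$, the reward rate at reversed time $\Theta+t$ is $v\psi(t)+O(1/\Omega)$. Truncating $v$, or extending it by $\operatorname{sign}\psi$, gives
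$$V(\Theta+\eta)\ge I_g(u)+\int_0^\eta|\psi|-O(\Omega^{-2})\qquad(|\eta|\le\pi/\Omega). \tag{10}$$

If $\Theta+\eta\in[\Theta_0,\Theta_0+1]$, that horizon has a steady near-optimal control. Applying (10) to it with $-\eta$ gives $V(\Theta+\eta)\le V(\Theta)+\beta\eta+o(1/\Omega)$. Combining this with (10) for our oscillating $u$ yields
$$\Phi(\varphi+\Omega\eta)\le\Phi(\varphi)+o(1),\qquad\text{where }\Phi(x)=\int_0^x\big(|\cos y|-\tfrac2\pi\big)dy .$$
This holds for all $\eta$ in $[0,\pi/\Omega]$, or for all $\eta$ in $[-\pi/\Omega,0]$.

The function $\Phi$ has period $\pi$, and its only maximizer modulo $\pi$ is $\arccos(2/\pi)$. So $\varphi=\arccos(2/\pi)+o(1)$ modulo $\pi$. At this angle the sine exceeds the cosine, since $4/\pi^2<1/2$.

By (9), every near-optimal control therefore has $|\phi_1|\gtrsim1$ and $\Omega^2|\phi_2|\gtrsim1$. The two signs agree for steady controls and disagree for oscillating ones.

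**Sensitivity to $\delta$.** Let $d=\partial_\delta g_\delta|_{\delta=0}$. Partial fractions in (6) give
$$d=\mu*\Big[e^{-s}\Big(s+\frac s2\cos\Omega s-\frac3{2\Omega}\sin\Omega s\Big)\Big],$$
where $\mu$ is the probability measure with Laplace transform $\prod_{j=2}^{n-2}(j/(z+j))^2$. Consequently
$$d*v=\mu*\big[e^{-s}*a+\tfrac12\operatorname{Re}(e^{(i\Omega-1)s}*b)\big]+O(1/\Omega).$$

Apply Lemma 1 on $[2\ell,\Theta]$. For a near-optimal oscillating control, $|d*v|\le1/\pi+o(1)$ there. For a near-optimal steady control, $d*v=\pm1+o(1)$ there, and $\int v=\int a+a(\Theta)=\pm(1-o(1))\Theta$ with the same sign. The kernel $d^\sharp$ contributes $O(\Theta/\Omega^2)$. So, for near-optimal controls,
$$I_d\ge(1-o(1))\Theta\ \text{ if steady},\qquad I_d\le(1/\pi+o(1))\Theta\ \text{ if oscillating}. \tag{11}$$

**Conclusion.** Now fix $\Omega$ large, and then take $c$ small. By (6), uniformly in $u$,
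$$I_{g_{\pm\delta}}=I_g\pm\delta I_d+O(\delta^2\Theta).$$
Together with (8) and (11), this gives
$$\Delta^+(u)+\Delta^-(u)\ge\delta\big(I_d(u^+)-I_d(u^-)\big)-O(\delta^2\Theta)\ge\lambda/2,$$
which is (a). For (b), consider $\Delta^+$ in three cases.

- If $u$ is not near-optimal, then $\Delta^+(u)\ge\Omega^{-2}-O(\lambda)\ge\lambda/2$.
- If $u$ is near-optimal and oscillating, comparison with $u^+$ gives $\Delta^+(u)\ge\lambda/2$.
- If $u$ is near-optimal and steady, overwrite it on $[0,\lambda]$ by $(\operatorname{sign}\phi_1,\operatorname{sign}\phi_2)$. This increases $I_{g_\delta}$ by at least
$$\sum_{i=1}^2|\phi_i|\int_0^\lambda(1-u_i\operatorname{sign}\phi_i)\,ds-O(\lambda^2).$$

In the third case, use $(1-x)+(1-y)\ge1-xy$ for $x,y\le1$. Each case then gives (b). The argument for $\Delta^-$ exchanges the two classes. ∎

### A.3 Proof of Proposition 4

Reveal $y_t=\kappa^{-2}e_1^\top Cx_t$ to the learner, which can only increase the divergence. Identify each kernel with its samples at the points $k/\nu$. Under $\theta_\delta$,
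$$y_{t+1}=\big(g_\delta*(u_1+\varsigma\omega)+g_\delta^\sharp*u_2\big)_t ,$$
where $u_1,u_2$ are the first two coordinate sequences.

Since $g_\delta(0)=g(0)>0$, each model reconstructs its noise causally from the data. Let $\omega^0$ be the reconstruction under $\theta_0$, and put $\xi=\varsigma(\omega^0-\omega)$. The two conditional laws of $y_{t+1}$ are Gaussian with variance $\varsigma^2g(0)^2$, and their means differ by $g(0)\xi_t$. So the divergence is at most $\frac1{2\varsigma^2}\sum_{t<H}\mathbb E\xi_t^2$, where
$$g*\xi=(g_\delta-g)*(u_1+\varsigma\omega)+(g_\delta-g)^\sharp*u_2. \tag{12}$$

The sampled $g$ has transform $\hat g(z)=\sum_j\alpha_j/(1-\mu_j/z)$. Here $\alpha_j\asymp1$ are positive, $|\mu_j|<1$, $|1-\mu_j|\lesssim1/\nu$ and $\mu_1=e^{-1/\nu}$. Put $E(z)=1-\mu_1/z$. We claim that $|E\hat g|\gtrsim1$ on $|z|\ge1$.

If $\nu|z-1|$ exceeds a large constant, then $E\hat g$ is close to $\sum_j\alpha_j$. Otherwise $|E|\asymp1/\nu$. In that case every term of $\hat g$ has positive real part, and the first has real part $\gtrsim\nu$. This proves the claim, so $1/(E\hat g)$ is a causal filter with bounded $\ell_2$ gain.

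Apply $E$ to (12). It follows that $\sum_{t<H}\xi_t^2$ is at most a constant times the energy of the filtered right-hand side up to time $H$. By (6), $g_\delta-g$ and its first two derivatives are $O(|\delta|s^{2n-3}e^{-s/2})$. So the two filtered kernels at lag $k$ are
$$O\Big(\frac{|\delta|}\nu\Big(\frac{k+1}\nu\Big)^{2n-3}e^{-k/(2\nu)}\Big).$$

For arbitrary bounded actions and $t<H\le\nu$, Minkowski's inequality bounds the $L^2$ norm of the filtered right-hand side by $O(|\delta|(H/\nu)^{2n-2})$. This gives (a). For Rademacher actions the summands are orthogonal, so the second moment is $O(\delta^2/\nu)$. This gives (b). ∎

### A.4 Proofs of Theorems 1 and 2

Identify an action sequence with a step function on cells of length $1/\nu$. The kernels and their derivatives are $O(e^{-s/2})$. So for any control, $\kappa^2\nu^2I_{g_{\pm\delta}}$ differs by $O(T)$ from the value of $J_{\theta_{\pm\delta}}$ at its cell averages. Hence, on $\theta_{\pm\delta}$,
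$$\max J-J(u)\ge\kappa^2\nu^2\Delta^\pm(u)-O(T). \tag{13}$$

*Theorem 1.* For a small constant $\eta$, take $\lambda=\eta L/\tau$, $\delta=\lambda/\Theta_0$, $\varsigma=\eta^2$ and $H=\lceil\lambda\nu\rceil$. Proposition 4(a) bounds both divergences by
$$O(\varsigma^{-2}\lambda^{4n-1}\tau^3/T^2)=O(\eta^{4n-5}).$$
By Pinsker's inequality, $\mathbb P_\delta$ and $\mathbb P_{-\delta}$ are within $1/2$ in total variation. The variable $\int_0^\lambda u_1u_2\in[-\lambda,\lambda]$ depends only on the first $H$ rounds, so its two expectations differ by at most $\lambda$. Proposition 3(b) gives
$$\mathbb E_\delta\Delta^++\mathbb E_{-\delta}\Delta^-\ge c\lambda-O(\lambda^2).$$
By (13), (3) and (2), one of the two regrets is at least $c'\eta\tau L-O(\eta^2\tau L)-O(T)$, where $c'>0$ does not depend on $\eta$. Since $T\lesssim\sqrt\tau L$, this is $\gtrsim\tau L$. ∎

*Theorem 2.* Take $\varsigma=1$ and $\delta=\eta(\tau/T)^{1/3}$. Let $H$ be the exploration length, and put $H_*=\tau^{1/3}T^{2/3}\ge\tau$. The actions are correlated with the process noise only through the noise in $x_H$. So the error in (3) improves to $O(\tau^{3/2})$.

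Rewards during exploration have mean zero, and the interaction between the two phases is $O(\tau^2)$. Playing $e_1$ during exploration would instead earn at least $c'\tau H-O(\tau^2)$, because $\int_0^\infty g_{\pm\delta}\gtrsim1$. So there is a constant $K$, independent of $\eta$, such that the regret is $\gtrsim\tau H_*$ whenever $H\ge KH_*$.

If $H<KH_*$, Proposition 4(b) bounds the divergences by $O(K\eta^2)$. For small $\eta$, the two laws of the entire action sequence are then within $1/2$ in total variation. Proposition 3(a) gives $\mathbb E_\delta\Delta^++\mathbb E_{-\delta}\Delta^-\ge\delta\Theta_0/4$. By (13), one regret is $\gtrsim\delta\tau T\asymp\tau H_*$. ∎

## B Parameter Estimation

### B.1 A Frequency Window

Fix $\zeta$ on the unit circle, and write $[U]=\max_{|z-\zeta|\le1/L}|U(z)|$. For polynomials of bounded degree, rescaling and compactness give $[UV]\asymp[U][V]$. Let $\|\cdot\|_2$ be the $L^2$ norm on the unit circle, which equals the Euclidean norm of the coefficients.

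**Lemma 2.** There is a polynomial $\chi$ of degree at most $L/2$ such that $\|U\chi\|_2\asymp[U]$ whenever $\deg U\le2m$.

*Proof.* With $k=\lfloor L/(4m+2)\rfloor$, take
$$\chi(z)=\sqrt L\Big(k^{-1}\sum_{j<k}(z/\zeta)^j\Big)^{2m+1}.$$
On the circle, $|\chi|\lesssim\sqrt L(1+L|z-\zeta|)^{-2m-1}$ and $|U|\lesssim[U](1+L|z-\zeta|)^{2m}$. This gives the upper bound.

On the arc $|z-\zeta|\le1/L$ we have $|\chi|\gtrsim\sqrt L$. Interpolate $U$ at $2m+1$ equally spaced points spanning half of the arc, and average over rotations of these points within the arc. This gives $[U]^2\lesssim L\int_{\rm arc}|U|^2$, and hence the lower bound. ∎

### B.2 Proof of Theorem 7

The diameter bound holds because a match has at most one winner. It remains to define the matches and show that $\theta^\circ$ wins all of its own.

With probability $1-O(T^{-2})$, all $\|w_t\|\le T$ and no recording is clipped. For the latter, all recording actions have independent symmetric signs, so each recorded output is $O(\sqrt{H_0})$-sub-Gaussian.

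**Choosing a type.** For a given type, a model has input response $f_k=v_i^\top G_{(m+1)k+\ell}v_j$. Its transform $f(z)=\sum_kf_kz^{-k}$ has denominator $q(z)=\det(zI-A^{m+1})$. For two models, write $d=f-f'=N/Q$ with $Q=qq'$ and $\deg N\le m$.

For $D=G-G'$ we have
$$v_i^\top D(z)v_j=\sum_{\ell=0}^mz^{-\ell-1}d^{(i,j,\ell)}(z^{m+1}).$$
By Cayley–Hamilton for $\operatorname{diag}(A,A')$, the unobserved term $d^{(i,j,m)}$ is a combination of the other $m$ terms with bounded coefficients. So $\|D\|_L>\epsilon$ implies $\|d\|_L\gtrsim\epsilon$ for some type. The match uses that type.

**The match.** Let $\|d\|_L$ be attained at $z_*=(1+1/L)\zeta$. The roots of $Q$ lie in the unit disc, so $[Q]\lesssim|Q(z_*)|$ and thus $[N]\gtrsim\epsilon[Q]$. By Lemma 2,
$$\|NE\chi\|_2\gtrsim\epsilon\|QE\chi\|_2\qquad\text{whenever }\deg E\le m. \tag{14}$$

Put $\psi=Q^2\chi$ and $\tilde\psi=\psi d=NQ\chi$. Both have degree below $L$. Write $\langle\psi,y\rangle=\sum_k\psi_ky_k$.

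The residual of a model on a replay is $\langle\psi,y-f*a\rangle$. Its score is the $\lceil2cM\rceil$-th largest absolute residual, for a small constant $c$ fixed below. A model wins if its score is strictly smaller.

**Signal and noise.** Let the first model be $\theta^\circ$. Up to errors of size $T^{-5}$, the output of an episode is
$$y=(\text{free response})+f*a+F^\top*\xi .$$
The vector $\xi_k$ collects the process noises, the fresh signs and the signed reward noise of block $k$. These vectors are i.i.d., centered and $O(1)$-sub-Gaussian, with some covariance $\Sigma$. Also $\|F_k\|\lesssim1$, and $qF$ is a polynomial of degree at most $n$.

Any multiple of $q$ annihilates the free response. On a replay, the two residuals are therefore $X$ and $X+Y$, up to $O(T^{-4}\|\psi\|_2)$, where
$$X=\langle\psi F,\xi\rangle,\qquad Y=\langle\tilde\psi,a\rangle .$$
Given the recordings, $Y$ has mean $Z/\Lambda+O(T^{-4}\|\tilde\psi\|_2)$. Here
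$$Z=\langle\tilde\psi f,a^0\rangle+\langle\tilde\psi F,\xi^0\rangle$$
is formed from the input and noise of the corresponding recording. The $M$ copies of $X$ are i.i.d., and so are those of $Z$.

Put $s^2=\mathbb E|Z|^2$ and $\mu=\max\{s/\Lambda,\|\tilde\psi\|_2\}$. Apply (14) to each component of $Q\Sigma^{1/2}F$, and also to $E=Q$. By Parseval's identity,
$$\mathbb E|X|^2\lesssim s^2/\epsilon^2\le(\Lambda\mu/\epsilon)^2,\qquad\|\psi\|_2\lesssim\mu/\epsilon. \tag{15}$$

**The signal is often large.** Call a recording *useful* if $|Z|/\Lambda+\|\tilde\psi\|_2\ge\mu/2$. This always holds if $s\le\Lambda\|\tilde\psi\|_2$.

Otherwise write $Z=\sum_kZ_k$ as a sum over blocks. The terms are independent, centered and $O(\sqrt L\|\tilde\psi\|_2)$-sub-Gaussian, hence $O(s/\log T)$-sub-Gaussian. Splitting at $|Z_k|=s$ gives $\mathbb E|Z_k|^4\le s^2\mathbb E|Z_k|^2+s^4/T$. So $\mathbb E|Z|^4\lesssim s^4$. By the Paley–Zygmund inequality, a recording is useful with probability $\gtrsim1$.

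Given the recordings, the copies of $Y$ are independent. Each has variance at least $\frac34\|\tilde\psi\|_2^2$ and fourth central moment $O(\|\tilde\psi\|_2^4)$. For a useful recording, Paley–Zygmund gives $|Y|\gtrsim\mu$ with probability $\gtrsim1$.

Two Chernoff bounds now give constants $c,c'>0$ such that at least $3cM$ replays have $|Y|\ge c\mu$, except with probability $2e^{-c'M}$.

**The noise is rarely large.** Take $c_1$ so that $\epsilon/\Lambda$ is large. Then (15) gives $\mathbb P(|X|>c\mu/4)\le c/2$. So at most $cM$ replays have $|X|>c\mu/4$, except with probability exponentially small in $M$.

On these events, the score of $\theta^\circ$ is at most $c\mu/3$ and its opponent's is at least $2c\mu/3$. A union bound over the $T^{O(1)}$ opponents completes the proof. ∎

## C Regret Analysis

### C.1 Proof of Proposition 5

Let $S$ be the shift on sequences. It is a contraction for $|\cdot|_\rho$.

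**Lemma 3.** Suppose $|g|_\rho<\infty$ and $q(S)g=0$, where $q$ is monic of degree $n$ with all roots within $R$ of $\sigma\in\{\pm1\}$. Then $|(S-\sigma)g|_\rho\lesssim R|g|_\rho$.

*Proof.* Put $\nabla=\sigma S-1$. For each integer $k\ge1$, the discrete Taylor formula gives
$$|\nabla g|_\rho\le\tfrac2k|g|_\rho+\tfrac{k-1}2|\nabla^2g|_\rho .$$
Optimizing over $k$ yields the inequality $|\nabla g|_\rho^2\le4|g|_\rho|\nabla^2g|_\rho$ of Kallman and Rota (1970).

Suppose $x=|\nabla g|_\rho/|g|_\rho>0$. Iterating this inequality gives $|\nabla^ng|_\rho\gtrsim x^{n-j}|\nabla^jg|_\rho>0$ for $j<n$. The recurrence gives $|\nabla^ng|_\rho\le\sum_{j<n}\binom njR^{n-j}|\nabla^jg|_\rho$. Together these force $x\lesssim R$. ∎

Write $D=N/Q$. Here $Q=qq'$ is the product of the characteristic polynomials of $A$ and $A'$, with roots $\lambda_1,\dots,\lambda_m$, and
$$N(z)=[C,\,-C']\ \operatorname{adj}\big(zI-\operatorname{diag}(A,A')\big)\begin{bmatrix}B\\B'\end{bmatrix}.$$
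Put $\varepsilon=\|D\|_h$. Let $\|D\|_T$ be attained at $z_*=(1+1/T)\zeta$ with $|\zeta|=1$, and put $d_i=|\zeta-\lambda_i|$.

**The poles cluster.** Interpolate $N$ at $m$ points of the circle $|z|=1+1/h$ near $\zeta$, spaced $\asymp1/h$ apart. This gives
$$\|N(z)\|\lesssim\varepsilon\prod_i(d_i+1/h)\qquad\text{for }|z-\zeta|\le2/h. \tag{16}$$
Also $|z_*-\lambda_i|\ge\max\{d_i,1/\tau\}$. Hence
$$K(\tau/h)^{m-1}\lesssim\prod_i\frac{d_i+1/h}{d_i+1/\tau}.$$
Every factor is at most $\tau/h$, so every factor is $\gtrsim K$. For large $K$ this implies
$$R:=\max_id_i+1/\tau\lesssim1/(Kh),$$
and in particular $Kh\lesssim\tau$.

The roots are closed under conjugation, so $|\operatorname{Im}\zeta|\le R$. Thus $z_*$ and all the roots lie within $3R$ of some $\sigma\in\{\pm1\}$. This proves (1). Lemma 3 gives the first half of (2).

**The numerator is almost constant and almost rank one.** Expand $N(z)=\sum_{j<m}N_j(z-\sigma)^j$. By (16) and Cauchy's estimate, $\|N_j\|\lesssim\varepsilon h^{j-m}$. So $\sum_{j\ge1}\|N_j\|(3R)^j\lesssim\varepsilon h^{1-m}R$. On the other hand,
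$$\|N(z_*)\|=\|D\|_T\,|Q(z_*)|\gtrsim K\varepsilon(\tau/h)^{m-1}R\,\tau^{1-m}=K\varepsilon h^{1-m}R .$$
Therefore $N_0\ne0$ and
$$\sum_{j\ge1}\|N_j\|(3R)^j\lesssim\|N_0\|/K. \tag{17}$$

The adjugate of a singular matrix has rank at most one, so $N(\lambda_1)$ has rank at most one. By (17), a top right singular vector $b$ of $N_0$ satisfies $\|N_0(I-bb^\top)\|\lesssim\|N_0\|/K$.

**Each system inherits this form.** By (17), $N$ vanishes at no root of $Q$. Since $N=q'(qG)-q(q'G')$, where $qG$ and $q'G'$ are polynomials, $q$ and $q'$ are coprime.

Let $g_k$ be the sum of the residues of $z^k/Q(z)$ at the roots of $q$. This scalar sequence is nonzero and is annihilated by $q(S)$. It has $|g|_\rho<\infty$ because $\|A\|<\rho$. Taking the same residues of $z^kD(z)$ gives
$$G=\sum_jN_j(S-\sigma)^jg .$$
By Lemma 3 and (17), $|G-N_0g|_\rho\lesssim\|N_0\||g|_\rho/K$. Hence $G\ne0$ and $|G(I-bb^\top)|_\rho\lesssim|G|_\rho/K$.

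Evaluating at the index that defines $b_\theta$ shows that $b_\theta$ is within $O(1/K)$ of $\pm b$. The same argument applies to $\theta'$, which proves (3). Since $|G|_\rho\le1$, the second half of (2) follows. ∎

### C.2 Proof of Proposition 8

We use induction on $j$. The diameter bound for $j=0$ is in Theorem 7. Assume it for $j$, and suppose stage $j$ is run.

Since $m-1\ge3$, any pair in $\mathcal C_j$ with $\|D\|_T>\Gamma$ satisfies
$$\|D\|_T\ge K_j(\tau/L_j)^{m-1}\|D\|_{L_j}.$$
Some pair in $\mathcal C_j$ is more than $2\Gamma$ apart, so every model is more than $\Gamma$ from one member of that pair. Applying Proposition 5 to these pairs proves the second assertion. The sets are nested, so $\sigma$ is the same at every stage.

Replacing $(A,B,u_t)$ by $(\sigma A,\sigma B,\sigma^tu_t)$ preserves the predicted rewards and the norms. We may therefore take $\sigma=1$.

Fix two models in $\mathcal C_{j+1}$. Put $h=2L_j$, $E=\sqrt h\log T$ and $y_t=\sum_{s<t}D_{t-s-1}u_s$. All times so far are $O(h\log T)$, so the elimination rule gives $|u_t^\top y_t|\lesssim E$. Proposition 5(2) gives $\|y_{t+1}-y_t\|\lesssim\log T$. The probes form a basis, so $\|y_t\|\lesssim E$ at the offsets $0,h,\dots,2mh$ of every segment.

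**Isolating the pulse.** In segment $i$, let $\bar y_\ell$ be the value $y$ would take at offset $\ell h$ if the default action were played throughout the segment. This sequence satisfies a monic recurrence of order $m+1$ with bounded coefficients. Its characteristic polynomial is $(z-1)\prod_k(z-\lambda_k^h)$.

The segment's probes change $y$ by $O(1)$, so $\bar y_0,\dots,\bar y_m$ are $O(E)$. The recurrence extends this bound up to $\bar y_{2m}$. Subtracting leaves the response to the pulse:
$$\Big\|\frac1L\sum_{s<L}D_{\ell h-1-s}\,e_i\Big\|\lesssim\frac EL\qquad(\ell=1,\dots,m). \tag{18}$$

**Recovering the transfer function.** Expand $N(z)e_i=\sum_{k<m}n_k(z-1)^k$, and put $\mu=\max_k\|n_k\|h^{m-1-k}$. For $|z-1|\ge1/h$ we have $Q(z)=(z-1)^m(1+O(1/K_0))$. Hence $\|De_i\|_h\lesssim h\mu$. Cauchy's formula on $|z-1|=1/h$ also gives
$$D_se_i=\sum_kn_k\binom s{m-1-k}+O(\mu/K_0)\qquad(0\le s\le mh).$$

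The average in (18) is thus within $O(\mu/K_0)$ of
$$\sum_kn_kh^{m-1-k}P_k(\ell).$$
Here $P_k$ is a polynomial of degree $m-1-k$, with bounded coefficients and leading coefficient $1/(m-1-k)!$. Interpolate at $\ell=1,\dots,m$ and solve the resulting triangular system. This gives $\mu\lesssim E/L+\mu/K_0$, so $\mu\lesssim E/L$ for large $K_0$.

Summing over $i$,
$$\|D\|_{L_{j+1}}\lesssim hE/L=2^{3(j+1)/2}\sqrt L\log T .$$
The implied constant does not depend on $j$, $c_1$ or $K_0$. Taking $c_1$ at least this constant completes the induction. ∎
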